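# A Short Proof of the Poly-APX-Completeness of the Bilevel Location and Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Panin and Plyasunov showed that the cooperative bilevel location problems with uniform, mill, and discriminatory pricing are Poly-APX-complete with respect to AP-reducibility. We give a shorter proof, based on splitting the profit among the facilities. One instance serves all three pricing strategies, and its profitable facilities form an independent set without any modification of the solution. The original proof quotes the Poly-APX-completeness of the independent set problem. We use only the Cook–Levin theorem and the PCP gap theorem on which that result rests.

Keywords: *bilevel problem, location, pricing, independent set, AP-reducibility, Poly-APX-completeness*

## INTRODUCTION

A manufacturer who chooses locations and prices together must anticipate where the customers will buy. Panin and Plyasunov [1] modeled this by bilevel programs for the three pricing strategies of [2]. Their main theorem says that all three problems are Poly-APX-complete with respect to AP-reducibility.

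Their hardness proof starts from the maximum independent set problem. It pads the instance so that all facilities have equally many potential customers. It then turns a given solution into an auxiliary one by resetting prices and closing facilities, and checks the feasibility and value of the result. Two facts are imported: the polynomial solvability of the one-facility problems, and the Poly-APX-completeness of the independent set problem. Completeness results of the latter kind are proved in [3] for polynomially bounded problems under E-reducibility and in [4] under PTAS-reducibility.

The proof below needs no padding, no auxiliary solution, and neither imported fact. If the completeness of the independent set problem is granted, as in [1], the whole proof consists of Lemmas 1 and 2. Without it, one further count gives an AP-reduction directly from an arbitrary problem in Poly-APX. That count uses a consequence of the PCP theorem, which also underlies [3, 4] and hence [1].

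Several ideas come from earlier work. Pricing a facility at one unit below its largest possible revenue is the device of [1]. Ashley et al. [5] used it earlier, on regular graphs, for maximum profit coverage. To the best of our recollection, Feige et al. [6] use a reduction of the same kind for maximum facility location without prices. The comparison with the best single facility is from [1]. Writing one formula for each threshold and adding up the resulting gap instances is the method of Khanna et al. [3]; see also [4, 7]. Our contribution is the shorter argument assembled from these ideas.

Section 1 states the problems, and Section 2 contains the proofs.

## 1. STATEMENTS OF THE PROBLEMS

An instance consists of the following data, with all numbers rational:

- a set $I$ of $n$ locations, with opening costs $f_i\ge 0$;
- a set $J$ of customers, with budgets $b_j\ge 0$;
- transportation costs $c_{ij}\ge 0$.

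The manufacturer chooses $y_i\in\{0,1\}$, where $y_i=1$ means that facility $i$ is open, and prices $p_{ij}\ge0$. The customers answer with an optimal solution $x$ of the lower-level problem

$$\sum_{i\in I}\sum_{j\in J}(b_j-c_{ij}-p_{ij})x_{ij}\to\max_x,\qquad \sum_{i\in I}x_{ij}\le 1,\quad x_{ij}\le y_i,\quad x_{ij}\in\{0,1\}.$$

As in [1], the game is cooperative: ties are resolved in favor of the manufacturer. The manufacturer maximizes the profit of the solution $z=(y,p,x)$, which we write as a sum over the facilities:

$$F(z)=\sum_{i\in I}\pi_i(z),\qquad \pi_i(z)=\sum_{j\in J}p_{ij}x_{ij}-f_iy_i .$$

With no further constraint on the prices, this is the LDP problem (discriminatory pricing). The constraint $p_{ij}=p_i$ gives the LMP problem (mill pricing), and $p_{ij}=p$ gives the LUP problem (uniform pricing).

Our estimates use two properties of the lower level:

**(C1)** A customer buys at most once and only at an open facility, and $x_{ij}=1$ implies $p_{ij}\le b_j-c_{ij}$.

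**(C2)** A customer who can afford exactly one open facility buys there.

## 2. COMPUTATIONAL COMPLEXITY

Let $\alpha(G)$ denote the largest size of an independent set in a graph $G$.

**Theorem 1.** *The* LDP, LMP, *and* LUP *problems are* NP*-hard in the strong sense.*

*Proof.* Given a graph $G=(V,E)$, let $M_v$ consist of the vertex $v$ and the edges incident to it. Define the instance $T(G)$ by

$$I=V,\qquad J=V\cup E,\qquad f_v=|M_v|-1,\qquad b_j=2,\qquad c_{vj}=\begin{cases}1,& j\in M_v,\\ 2,& j\notin M_v.\end{cases}$$

**Lemma 1.** *Under each of the three pricing strategies, the optimal value of $T(G)$ is $\alpha(G)$. For every feasible solution $z$, the set $U(z)=\{v:\pi_v(z)>0\}$ is independent and $F(z)\le|U(z)|$.*

*Proof.* By (C1), facility $v$ receives at most 1 from each customer in $M_v$ and nothing from the others. Since $f_v=|M_v|-1$, we have $\pi_v(z)\le1$, and $\pi_v(z)>0$ only if $v$ serves all of $M_v$. The first fact gives $F(z)\le |U(z)|$. The second shows that $U(z)$ is independent, because an edge buys from at most one of its ends. In particular, $F(z)\le\alpha(G)$.

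Conversely, open a maximum independent set and put all prices equal to 1, which every strategy allows. The sets $M_v$ of the open facilities are disjoint. By (C2), each open facility $v$ serves all of $M_v$ and makes profit 1. ☐

Computing $\alpha(G)$ is NP-hard [8], and the numbers in $T(G)$ are integers not exceeding $\max\{2,n\}$. Theorem 1 follows. ☐

We turn to approximation, following [7]. For an instance $t$ of a problem $A$ in NPO, let $F_A(t,s)$ be the value of a feasible solution $s$, and let $\mathrm{OPT}_A(t)$ be the optimal value. As usual, instances have feasible solutions and values are nonnegative. In the location problems we therefore disregard solutions that make a loss, since opening nothing is better.

The ratio $R_A(t,s)$ is at most $r$ if $\mathrm{OPT}_A(t)\le rF_A(t,s)$ in the case of maximization, or $F_A(t,s)\le r\,\mathrm{OPT}_A(t)$ in the case of minimization. The class Poly-APX consists of the NPO problems that have a polynomial algorithm with ratio bounded by a polynomial in $|t|$.

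**Lemma 2.** *The* LDP, LMP, *and* LUP *problems belong to* Poly-APX.

*Proof.* For fixed $y$ and $x$, the prices that make $x$ a best response form a rational polyhedron of polynomial description, on which the profit is linear and bounded. So prices of polynomial length suffice, and the problems lie in NPO.

Put $a_{ij}=b_j-c_{ij}$. Consider the solution that opens nothing and, for each $i$, the following solutions that open $i$ alone:

- for LDP, the one with prices $\max\{a_{ij},0\}$, $j\in J$;
- for LMP and LUP, one with the single price $a_{ij}$ for each $j$ such that $a_{ij}\ge0$.

The best of these candidates is found in polynomial time. Let $H\ge0$ be its profit.

Take any feasible $z$ and any facility $i$, and let $S$ be the set of its buyers. If $S$ is empty, then $\pi_i(z)\le0$. Otherwise, by (C1), some candidate opening $i$ charges each $j\in S$ at least what $z$ does and at most $a_{ij}$. For LMP and LUP, it is the candidate with price $\min_{j\in S}a_{ij}$. By (C2), this candidate sells to all of $S$. In both cases $\pi_i(z)\le H$, and so $F(z)\le nH$. ☐

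A problem $A$ is *AP-reducible* to $B$ if there are a constant $\beta$ and maps $\varphi,\rho$ with the following properties [7]. For each rational $r>1$, the map $\varphi$ sends an instance $t$ of $A$ to an instance $\varphi(t,r)$ of $B$. The map $\rho$ sends each feasible solution $z$ of that instance to a feasible solution of $t$. Both maps take polynomial time for fixed $r$, and

$$R_B(\varphi(t,r),z)\le r\quad\Longrightarrow\quad R_A(t,\rho(t,z,r))\le 1+\beta(r-1).$$

**Theorem 2.** *The* LDP, LMP, *and* LUP *problems are* Poly-APX*-complete with respect to* AP*-reducibility.*

By Lemma 1, the maps $T$ and $U$ form an AP-reduction from the independent set problem, with $\beta=1$ and no dependence on $r$. If the completeness of that problem is quoted, as in [1], Theorem 2 is therefore already proved. We now prove it without that quotation, using the following standard consequence of the PCP theorem [9, 10]. In [3] it is stated for cliques and called canonical hardness; see also [4].

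**Gap theorem.** *There are constants $c,\varepsilon>0$ such that, given a 3-CNF formula $\psi$ and an integer $N\ge|\psi|^c$, one can construct in time polynomial in $N$ a graph $G$ with two properties:*

(a) *if $\psi$ is satisfiable, then $\alpha(G)=N$;*

(b) *from any independent set of $G$ with more than $N^{1-\varepsilon}$ vertices, a satisfying assignment of $\psi$ can be computed in time polynomial in $N$.*

*Proof of Theorem 2.* By Lemma 2, only hardness remains. Take a problem $A$ in Poly-APX, an instance $t$, and $r>1$. Compute a solution $s_0$ with ratio at most $q$, where $q$ is an integer polynomially bounded in $|t|$. If $s_0$ has value 0, then it is optimal and $\rho$ simply returns it. Otherwise, define the *gain* of a feasible solution $s$ by

$$g(s)=\frac{F_A(t,s)}{F_A(t,s_0)}\ \text{ for maximization},\qquad g(s)=\frac{F_A(t,s_0)}{F_A(t,s)}\ \text{ for minimization}.$$

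The largest gain $g^*$ lies in $[1,q]$, and $R_A(t,s)=g^*/g(s)$ whenever $g(s)>0$.

*The map $\varphi$.* Put $d=\lceil (r+1)/(r-1)\rceil$ and $Q=dq$. For $k=1,\dots,Q$, the Cook–Levin theorem gives a 3-CNF formula $\psi_k$ that is satisfiable exactly when some feasible solution has gain at least $k/d$. Each satisfying assignment encodes such a solution.

Apply the gap theorem to all the $\psi_k$ with a common $N$, polynomially large and such that $N^{\varepsilon}\ge Q$. Let $G$ be the disjoint union of the resulting graphs $G_1,\dots,G_Q$, and put $\varphi(t,r)=T(G)$. The formulas with $k\le dg^*$ are satisfiable. By Lemma 1 and (a), the optimal profit is

$$\alpha(G)\ge N(dg^*-1). \tag{1}$$

*The map $\rho$.* Let $z$ be a feasible solution of $T(G)$. For each $k$ such that $U(z)$ has more than $N/Q\ge N^{1-\varepsilon}$ vertices in $G_k$, use (b) to compute a solution of gain at least $k/d$. Let $s=\rho(t,z,r)$ be the best among these solutions and $s_0$. Then $g(s)\ge1$.

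If $k\le d\,g(s)$, then $\psi_k$ is satisfiable, so $U(z)$ has at most $N$ vertices in $G_k$. If $k>d\,g(s)$, it has at most $N/Q$ vertices there, by the choice of $s$. Hence Lemma 1 gives

$$F(z)\le|U(z)|\le N\,(d\,g(s)+1). \tag{2}$$

If $z$ has ratio at most $r$, then (1) and (2) give $dg^*-1\le r(d\,g(s)+1)$. Therefore

$$R_A(t,s)=\frac{g^*}{g(s)}\le r+\frac{r+1}{d}\le 1+2(r-1).$$

Both maps take time polynomial in $d$ and the length of their input. They form an AP-reduction with $\beta=2$ for each of the three strategies. ☐

Define the distance between any two locations, and between any two customers, of $T(G)$ to be 2. All distances between distinct points are then 1 or 2, so they form a metric. This yields the metric results of [1] as well.

**Corollary 1.** *Theorems 1 and 2 remain true when the transportation costs come from a metric on $I\cup J$.*

**Remark.** The one-level programs written in [1] compare each purchase with the offers at closed locations too. Lemma 1 holds for them unchanged. In Lemma 2, closed locations receive prohibitive prices for LDP and LMP, while for LUP a candidate serves only customers for whom its facility is a nearest location. Thus both theorems also hold for those programs.

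## CONCLUSION

Both halves of the completeness theorem come from estimating each facility's profit separately. In any instance, no facility earns more than the best one-facility solution, which gives ratio $n$. In $T(G)$, no facility earns more than 1 and the profitable facilities are independent, which gives the reduction for all three pricing strategies at once.

The ratio $n$ is close to best possible. For every $\delta>0$, approximating $\alpha(G)$ within $|V|^{1-\delta}$ is NP-hard [11], and $T(G)$ has $|V|$ locations. By Lemma 1, none of the three problems has a polynomial algorithm with ratio $n^{1-\delta}$ unless P = NP.
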